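# Large Stepsize Gradient Descent Beyond Linear Separability: Two-Layer Networks Need Warmup to Accelerate

Claude

*Autonomous unpublished manuscript*

**Abstract.** On linearly separable data, a large constant stepsize accelerates gradient descent (GD) for leaky two-layer networks of any width under the logistic loss. Cai et al. (2024), who proved this, conjectured that linear separability is not needed. We show that it cannot be dropped. On a dataset of six examples, from a symmetric Gaussian initialization and at every width, every schedule that starts at its largest stepsize has empirical risk $\Omega(1/(T\sqrt{\log T}))$ after $T$ steps. We then show that warmup restores acceleration. For every dataset with a positive tangent-kernel margin, once the width and the initialization scale exceed data-dependent constants, a fixed increasing schedule attains risk $\exp(-\Omega(T/\log^2T))$. Warmup therefore reduces the step complexity from $\tilde\Theta(1/\epsilon)$ to $\tilde O(\log(1/\epsilon))$ for the same network, data and initialization. Finally, on open sets of datasets, we prove that the oscillations caused by a large stepsize make the network a linear classifier for exponentially many steps.

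## 1 Introduction

A large stepsize makes the empirical risk of *gradient descent* (GD) oscillate, a regime known as the *edge of stability* (EoS; Cohen et al., 2021). For logistic regression on linearly separable data, these oscillations are useful. Wu et al. (2024) showed that GD leaves the EoS phase for every constant stepsize, and that a stepsize of order $T$ gives risk $\tilde O(1/T^2)$ after $T$ steps. Crawshaw and Liu (2026) and Gong and Li (2026) have since obtained much faster rates.

Cai et al. (2024) carried the $O(1/T^2)$ rate over to leaky two-layer networks of any width. Their acceleration theorem assumes linearly separable data, so it concerns problems that do not need a hidden layer. They conjectured that this assumption is unnecessary, and they observed faster optimization with larger stepsizes on XOR. To our knowledge, acceleration by a constant stepsize on general nonlinear data is known only in the kernel regime, at a width that grows with $T$ (Wu et al., 2024).

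This paper asks whether large stepsizes accelerate GD when the network has to use its nonlinearity. In the worst case, the answer depends on whether the stepsize is warmed up.

**Setup.** Let $(x_i,y_i)_{i=1}^n$ be a dataset with $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $y_i\in\{\pm1\}$. We use the network and risk of Cai et al. (2024):
$$
f(w;x):=\frac1m\sum_{j=1}^m a_j\phi(x^\top w^{(j)}),\qquad L(w):=\frac1n\sum_{i=1}^n\ell\big(y_if(w;x_i)\big),\qquad \ell(z):=\log(1+e^{-z}).
$$
The width $m$ is even. The outer weights are fixed, with $a_j=1$ for $j\le m/2$ and $a_j=-1$ otherwise. Given a *schedule* of positive stepsizes $(\eta_t)$, the iterates are
$$
w_{t+1}:=w_t-m\eta_t\nabla L(w_t).\tag{GD}
$$
A schedule is *without warmup* if $\eta_t\le\eta_0$ for all $t$. This includes every constant or decaying schedule.

An initialization is *symmetric* if $w_0^{(j)}=w_0^{(j+m/2)}$ for $j\le m/2$, so that $f(w_0;\cdot)=0$ (Chizat et al., 2019). It is *symmetric Gaussian with scale $\sigma$* if, in addition, these $m/2$ vectors are independent $N(0,\sigma^2I)$.

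**Contributions.** We prove three results.

1. **Without warmup, GD does not accelerate.** On a dataset of six examples in $\mathbb R^3$, every schedule without warmup has risk $\Omega(1/(T\sqrt{\log T}))$, uniformly over the width. At a fixed width, the bound is $\Omega(1/T)$ (Theorem 2.3). This covers the leaky softplus, GELU and SiLU networks of Cai et al. (2024), and answers the separability part of their conjecture in the negative.

2. **With warmup, GD converges almost linearly.** On every dataset with a positive tangent-kernel margin, linear warmup gives risk $O(1/T^2)$, and a faster warmup gives $\exp(-\Omega(T/\log^2T))$ (Theorem 3.2). The required width and initialization scale do not depend on $T$. Together with the first result, this is an exponential separation in step complexity (Corollary 3.3).

3. **The EoS phase is biased toward linear classifiers.** For open sets of datasets with positively correlated inputs, a few oscillations with stepsize $\eta$ make the decision rule linear for $e^{\Omega(\eta)}$ steps (Theorem 4.1).

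## 2 No Acceleration Without Warmup

We consider smoothed versions of ReLU and leaky ReLU.

**Assumption 1** (Activation function conditions). Let $\phi(z)=\alpha z+\beta\psi(z)$ with $\alpha\ge0$ and $\beta>0$. There is $K\ge1$ such that the following hold.

- **A. Lipschitzness and smoothness.** $|\phi'|\le1$, and $\phi'$ is $K$-Lipschitz.
- **B. ReLU shape.** $\psi(z)-\psi(-z)=z$ for all $z$, and $|\psi(z)|+|\psi'(z)|\le Ke^{z/K}$ for $z\le0$.
- **C. Leak.** Either $\phi'\ge1/K$, in which case we call $\phi$ *leaky*, or $\alpha=0$.

**Example 2.1** (Activations). Softplus, GELU and SiLU satisfy condition B, have bounded second derivatives, and have first derivatives in $[-0.13,1.13]$. For each such $\psi$, the activation $cz+(1-c)\psi(z)/4$ with $c\in[1/2,1)$, used by Cai et al. (2024), is leaky and satisfies Assumption 1. So does $\alpha z+(1-\alpha)\log(1+e^z)$ for every $\alpha\in(0,1)$. The unmodified activations are covered by $\phi(z)=\psi(z/2)$, which only rescales the weights and stepsizes.

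**The hard dataset.** Let $z_1,\dots,z_k$ be distinct points in the unit ball of $\mathbb R^{d-2}$ with labels $y_1,\dots,y_k$. We call them *overlapping* if no $(b,v)\neq0$ satisfies $y_i(b+v^\top z_i)\ge0$ for all $i$. XOR is overlapping. So are the points $-1,0,1$ with labels $+1,-1,+1$.

For small $s,\lambda,\varepsilon>0$, let $u:=(\sqrt{1-s^2},s,0)\in\mathbb R^d$. Our dataset has $k$ *core* examples and three *anchors*:
$$
\big(\varepsilon^3(0,1,\varepsilon z_i),\,y_i\big)_{i=1}^k,\qquad (u,+1),\qquad(-u,-1),\qquad(-\lambda\varepsilon^3u,-1).\tag{1}
$$
The three-point core gives $n=6$ and $d=3$. We will see in Section 3 that GD with a moderate stepsize fits this dataset. The next theorem shows that a large first step prevents it from doing so.

**Theorem 2.2** (A large first step traps GD). *Suppose Assumption 1 holds, and fix an overlapping core. There are $s,\lambda,\varepsilon,c,C>0$, depending only on $\phi$ and the core, for which the following holds on dataset (1).*

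*Take any even width, any symmetric initialization, and any schedule without warmup that has $\eta_0\ge C$. Let $\vartheta$ be the fraction of neurons with $\|w_0^{(j)}\|>c\eta_0$. Then*
$$
L(w_t)\ge c\qquad\text{for all } t\le\frac1{\vartheta\eta_0}.
$$
*In particular, if $\vartheta=0$, the bound holds for all $t$.*

Under Gaussian initialization, $\vartheta$ is exponentially small in $\eta_0^2$. The first stepsize therefore cannot be much larger than $\sigma$, and this limits the convergence rate.

**Theorem 2.3** (Lower bound at every width). *Consider the dataset of Theorem 2.2 and a symmetric Gaussian initialization with scale $\sigma\ge1$. There are $c,C>0$, depending only on $\phi$ and the core, with the following property. For $\delta\in(0,1)$ and $2\le T\le\infty$, let*
$$
\eta_*:=C\sigma\sqrt{\log\big(\min\{m,\sigma T\}/\delta\big)}.
$$
*With probability at least $1-\delta$, both statements below hold simultaneously for all $T$ and all schedules without warmup.*

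- ***Failure to fit.** If $\eta_0\ge\eta_*$, then $L(w_t)\ge c$ for all $t\le T$.*
- ***No acceleration.** If $T_0\le T<\infty$, where $T_0$ depends only on $\phi$, the core, $\sigma$ and $\delta$, then*
$$
L(w_T)\ge\frac{c}{\eta_*T}.
$$

The proofs are in Appendix B. Since one event covers all schedules, the stepsizes may depend on $T$, on the initialization and on the trajectory.

For linearly separable data, Cai et al. (2024) proved that a constant stepsize $\eta$ brings the risk down to $O(1/\eta)$ within $O(\eta)$ steps. On dataset (1), for fixed $\sigma$ and $\delta$, this takes $e^{\Omega(\eta^2)}$ steps at every width. It never happens unless $m\ge e^{\Omega(\eta^2)}$.

**Why GD is trapped.** For a leaky activation, the proof has three stages.

1. The anchors $\pm u$ give every neuron the same first gradient up to sign, because $\phi'(z)+\phi'(-z)$ is constant. The neurons collapse into two clusters.
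2. The core pulls the two clusters together. The upper cluster moves with slope $\alpha+\beta$ and the lower one with slope $\alpha$, so they meet far below the kink. There the network is affine on the core and cannot fit it.
3. The tail of $\psi$ still gives an exponentially small nonlinear gradient, which could add up over time. The short anchor prevents this. It pushes all neurons further below the kink, and its gradient decays more slowly than that tail.

## 3 Warmup and Fast Optimization

We now replace linear separability with separability by the tangent kernel (Nitanda et al., 2019; Ji and Telgarsky, 2020). Let $\chi(z):=\alpha+\beta\mathbf 1\{z>0\}$ denote the asymptotic slope of $\phi$.

**Assumption 2** (Kernel margin). There are $\gamma>0$ and a measurable $v:\mathbb R^d\to\mathbb R^d$ with $\|v(\cdot)\|\le1$ such that, for $\xi\sim N(0,I)$,
$$
y_i\,\mathbb E\big[\chi(x_i^\top\xi)\,x_i^\top v(\xi)\big]\ge\gamma,\qquad i=1,\dots,n.
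$$

**Example 3.1** (Datasets with a kernel margin). Suppose all inputs are nonzero. Call a line through the origin *mixed* if it contains inputs with both labels. Assumption 2 holds whenever the examples on mixed lines, if there are any, form a linearly separable set. This covers every labeling of pairwise non-parallel inputs, XOR, and dataset (1).

The next theorem allows the stepsize to grow almost geometrically. Its proof, and that of Example 3.1, are in Appendix C. Write $\Lambda_t:=\sum_{r<t}\eta_r$.

**Theorem 3.2** (Convergence with warmup). *Suppose Assumptions 1 and 2 hold. There are $c\in(0,1)$ and $C>0$, depending only on $\phi,n,d,\gamma$, with the following property. Consider a symmetric Gaussian initialization with $\sigma\ge C$ and $m\ge C\log(2/\delta)$. With probability at least $1-\delta$, every schedule with*
$$
\eta_t\le\begin{cases}c\sigma,&\Lambda_t<4\sigma^2,\\[2pt] c\Lambda_t/(\log\log\Lambda_t)^2,&\Lambda_t\ge4\sigma^2\end{cases}\tag{2}
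$$
*satisfies $L(w_t)\le C/\Lambda_t$ whenever $\Lambda_t\ge4\sigma^2$.*

For fixed $\sigma$, the theorem gives the following rates, which are checked in Appendix C.4.

| Schedule | Risk after $T$ steps |
|---|---|
| Constant, $\eta_t=c\sigma$ | $O(1/T)$ |
| Linear warmup, $\eta_t=c^2(t+1)/16$ | $O(1/T^2)$ |
| Equality in (2) | $\exp(-\Omega(T/\log^2T))$ |

Combining Theorems 2.3 and 3.2 with Example 3.1 gives our main result.

**Corollary 3.3** (Exponential benefit of warmup). *For every activation satisfying Assumption 1, there are a dataset of six examples in $\mathbb R^3$ and a constant $C$ with the following property. Fix $\sigma\ge C$ and $\delta\in(0,1)$. There are $c,T_0>0$ such that, at every even width $m\ge C\log(2/\delta)$, with probability at least $1-\delta$ over the symmetric Gaussian initialization, all $T\ge T_0$ satisfy*
$$
L(w_T)\ge\frac{c}{T\sqrt{\log T}}\qquad\text{for every schedule without warmup,}
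$$
$$
L(w_T)\le\exp\Big(-\frac{cT}{\log^2T}\Big)\qquad\text{for the schedule with equality in (2).}
$$

The second row of the table shows that large stepsizes are not harmful in themselves. A stepsize of order $T$ gives risk $O(1/T^2)$ when it is reached by linear warmup. The same stepsize gives constant risk when it is used from the start.

**The largest safe initial stepsize.** On dataset (1), constant stepsizes up to $c\sigma$ drive the risk to zero, while those above $C\sigma\sqrt{\log(m/\delta)}$ do not. The worst-case threshold is therefore the initialization scale, up to a logarithmic factor.

**Effect of model rescaling.** The proofs in Appendix B do not use smoothness. They also apply to ReLU and leaky ReLU, with the convention $\psi'(0)=1/2$. For these activations, the $1/\sqrt m$ kernel scaling with standard Gaussian weights and stepsize $\eta$ is exactly our model with $\sigma=\sqrt m$. Under symmetric initialization, a width of order $\eta^2/\log\eta$ is thus necessary. This nearly matches the quadratic width requirement in the kernel analysis of Wu et al. (2024).

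**Limitations.** We train only the hidden layer and use a symmetric initialization. Theorem 3.2 needs $\sigma$ to exceed a data-dependent constant, and we have not optimized any constants. We do not know whether the factor $\sqrt{\log T}$ can be gained when the width grows with $T$. Dataset (1) is also specially designed, which the next section addresses.

## 4 Implicit Bias of the Edge of Stability Phase

The oscillations of GD can do the work of the anchors. Suppose that $x_i^\top x_l\ge\rho>0$ for all $i,l$. Let $\pi$ be the fraction of examples in the larger class, and define
$$
\mathcal X:=\{x:\|x\|\le1,\ x^\top x_i\ge\rho\text{ for all }i\},\qquad \theta_t:=\frac1m\sum_{j=1}^ma_jw_t^{(j)}.
$$
The set $\mathcal X$ contains the training inputs and every test input that is similarly correlated with them.

**Theorem 4.1** (Oscillation makes the classifier linear). *Let $\phi$ be convex and leaky, and let it satisfy Assumption 1. Suppose one of the following holds.*

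- *(i) $\rho=0.95$, $\beta\le\alpha/4$ and $\pi\in[0.57,0.63]$.*
- *(ii) The data are not linearly separable, the inputs lie outside a fixed Lebesgue null set, and $\beta/\alpha$ is below a positive constant that depends on the data.*

*Then there are $c,C>0$, depending only on $\phi$ and the data, with the following property. Take any even width, any constant stepsize $\eta\ge C$, and any symmetric initialization with $\max_j\|w_0^{(j)}\|\le c\eta$. For all $C\le t\le e^{c\eta}$,*
$$
\operatorname{sign}f(w_t;x)=\operatorname{sign}(x^\top\theta_t)\qquad\text{for all }x\in\mathcal X\text{ with }|x^\top\theta_t|\ge e^{-c\eta}.
$$
*If the data are not linearly separable, then $L(w_t)\ge\ell(1)/n$ for all $t\le e^{c\eta}$.*

The proof is in Appendix D. Case (i) includes every leaky softplus activation of Cai et al. (2024), and it restricts the labels only through their proportion. Any inputs $z_i$ in the unit ball meet its correlation condition after we append a constant feature and set $x_i=(7,z_i)/\sqrt{50}$. If the $z_i$ are distinct, Theorem 3.2 applies to the same data.

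The mechanism is as follows. When the network overshoots, the active neurons are pushed down with slope $\alpha+\beta$, while the inactive ones are pushed up with slope $\alpha$. Each oscillation therefore lowers the average neuron. Convexity keeps neurons of the same sign close to each other, so none is left near the kink.

## 5 Related Works

**Large stepsizes on separable data.** Beyond the works cited in Section 1, Wu et al. (2023) showed that a large stepsize does not change the implicit bias of logistic regression. Tyurin (2025) related very large stepsizes to the batch perceptron, a connection we use in case (ii) of Theorem 4.1. Emmanouilidis et al. (2026) treat stochastic gradients for leaky networks. Zhang et al. (2025) and Kale et al. (2026) obtain fast rates with adaptive and increasing stepsizes, respectively. These results assume linear separability. Without it, GD for linear logistic regression can cycle (Meng et al., 2024).

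**Collapse of neurons.** A large first step is known to be nearly of rank one in high dimension (Ba et al., 2022). From a small initialization, gradient flow can align its neurons and reach a linear or non-interpolating solution (Lyu et al., 2021; Boursier and Flammarion, 2024). The cancellation between antipodal inputs in our first step is the one Lyu et al. (2021) use for symmetric data. Ahn et al. (2023) showed in a simplified model that EoS oscillations drive a ReLU bias negative. Theorem 4.1 proves a related drift for all neurons of a network of any width.

**Comparison with Cai et al. (2024) and Wu et al. (2024).** Their $\Omega(1/T)$ lower bounds apply to runs whose risk decreases monotonically. Theorem 2.3 applies whether or not the risk oscillates. The early phase in our proof of Theorem 3.2 adapts the kernel and perceptron arguments of Ji and Telgarsky (2020) and Wu et al. (2024), with a large scale in place of a large width, as in Chizat et al. (2019). The late phase extends the margin improvement arguments of Lyu and Li (2020) and Cai et al. (2024) to stepsizes that grow almost geometrically.

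**Comparison with Nguyen et al. (2026).** They study a three-parameter ReLU model on the three points that form our smallest core. They identify an absorbing dead region, and they prove convergence and catapult results inside an active cone. We treat all widths from a random initialization and bound every schedule without warmup. Our results include leaky activations, which have no dead region.

**Comparison with theories of warmup.** Kalra and Barkeshli (2024) argue empirically that warmup helps mainly by making large stepsizes usable. Liu et al. (2025) and Alimisis et al. (2025) prove benefits of warmup under generalized smoothness conditions. The lower bound of Liu et al. (2025) for non-increasing schedules uses a constructed one-dimensional function. Corollary 3.3 gives an exponential separation for one network training problem. To our knowledge, it is the first separation of this kind for randomly initialized two-layer networks.

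## 6 Conclusion

Acceleration by a large constant stepsize does not extend to all data that a two-layer network can fit. A large initial stepsize can move every neuron to a linear part of the activation, and no width restores acceleration beyond a factor $\sqrt{\log T}$. Warmup lets the network separate the data first, after which the stepsize can grow almost geometrically. Whether the same separation holds when all layers are trained remains open.

## References

- K. Ahn, S. Bubeck, S. Chewi, Y. T. Lee, F. Suarez, Y. Zhang. Learning threshold neurons via edge of stability. NeurIPS, 2023.
- F. Alimisis, R. Islamov, A. Lucchi. Why do we need warm-up? A theoretical perspective. arXiv:2510.03164, 2025.
- J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu, G. Yang. High-dimensional asymptotics of feature learning: How one gradient step improves the representation. NeurIPS, 2022.
- H. Block, S. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. Proc. AMS, 1970.
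- E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv preprint, 2024.
- Y. Cai, J. Wu, S. Mei, M. Lindsey, P. Bartlett. Large stepsize gradient descent for non-homogeneous two-layer networks: Margin improvement and fast optimization. arXiv:2406.08654, 2024.
- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.
- M. Crawshaw, M. Liu. Tight bounds for logistic regression with large stepsize gradient descent in low dimension. arXiv:2602.12471, 2026.
- K. Emmanouilidis, L. MacDonald, S. Tarmoun, R. Vidal. Convergence of large-stepsize SGD for the cross-entropy loss via stochastic Lyapunov stability. arXiv:2606.30930, 2026.
- X. Gong, A. Li. Improved convergence of large stepsize gradient descent for logistic regression. arXiv:2610.06675, 2026.
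- Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.
- S. Kale, P. Manupriya, P. Marion, F. Bach, A. Raj. Exponential convergence of (stochastic) gradient descent for separable logistic regression. arXiv:2602.18946, 2026.
- D. Kalra, M. Barkeshli. Why warmup the learning rate? Underlying mechanisms and improvements. arXiv:2406.09405, 2024.
- Y. Liu, Y. Ge, R. Pan, K. An, T. Zhang. Theoretical analysis on how learning rate warmup accelerates convergence. arXiv:2509.07972, 2025.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- K. Lyu, Z. Li, R. Wang, S. Arora. Gradient descent on two-layer nets: Margin maximization and simplicity bias. NeurIPS, 2021.
- S. Y. Meng, A. Orvieto, D. Y. Cao, C. De Sa. Gradient descent on logistic regression with non-separable data and large step sizes. arXiv:2406.05033, 2024.
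- Q. Nguyen, R. Yadav, P. Mody, M. Schmidt. A minimal ReLU classifier on non-linearly separable data: Convergence and implicit bias at and beyond the edge of stability. arXiv:2610.23007, 2026.
- A. Nitanda, G. Chinot, T. Suzuki. Gradient descent can learn less over-parameterized two-layer neural networks on classification problems. arXiv:1905.09870, 2019.
- A. Tyurin. From logistic regression to the perceptron algorithm: Exploring gradient descent with large step sizes. AAAI, 2025.
- J. Wu, V. Braverman, J. D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. NeurIPS, 2023.
- J. Wu, P. Bartlett, M. Telgarsky, B. Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. COLT, 2024.
- R. Zhang, J. Wu, L. Lin, P. Bartlett. Minimax optimal convergence of gradient descent in logistic regression via large and adaptive stepsizes. arXiv:2504.04105, 2025.

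## A Notation and Basic Facts

Let $g(z):=-\ell'(z)=1/(1+e^z)$. At time $t$, write $g_i:=g(y_if(w_t;x_i))$, $G_t:=\frac1n\sum_ig_i$ and $L_t:=L(w_t)$. Then (GD) reads
$$
w_{t+1}^{(j)}=w_t^{(j)}+\frac{\eta_ta_j}{n}\sum_{i=1}^ng_iy_i\,\phi'(x_i^\top w_t^{(j)})\,x_i.\tag{3}
$$
Each neuron, and hence each output, changes by at most $\eta_tG_t$ in one step.

We have $\ell''\le g\le\min\{1,\ell\}$, so $\log\ell$ is $1$-Lipschitz. Also $\ell(z)\le e^{-z}$ for all $z$, and $g(z)\ge e^{-z}/2$ for $z\ge0$.

Let $\bar\alpha:=\alpha+\beta/2$. Assumption 1 gives $\alpha+\beta\le1$ and
$$
\phi'(z)+\phi'(-z)=2\bar\alpha,\qquad|\phi(z)-z\chi(z)|+|\phi'(z)-\chi(z)|\le Ke^{-|z|/K}.\tag{4}
$$
In particular, $|\phi(z)-z\phi'(z)|\le K^2$. This is the near-homogeneity condition of Cai et al. (2024).

## B Lower Bound Analysis

Set $s:=\sqrt\alpha/4$ if $\phi$ is leaky and $s:=1/4$ if $\alpha=0$. Define
$$
\bar s:=\sqrt{1-s^2},\qquad\lambda:=\frac{s\beta}{16K},\qquad\tau:=\varepsilon^3,\qquad h_t:=\frac{\eta_t}n,\qquad H:=\bar\alpha h_0.
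$$
Let $g_+,g_-,g_\circ$ be the weights $g_i$ of the anchors $u,-u,-\lambda\tau u$. Let $e_1,e_2$ be the first two coordinate vectors.

In this appendix, $O(\cdot)$ hides constants that depend on $\phi$ and the core but not on $\varepsilon$. A term $o(1)$ tends to zero as $\eta_0\to\infty$ with $\varepsilon$ fixed, uniformly over the time, the neuron, the width, the initialization and the schedule. We first take $\varepsilon$ small and then $\eta_0$ large. The absence of warmup gives $h_t=O(H)$.

### B.1 The first step

Take $c\le\varepsilon\bar\alpha/n$ and let $J:=\{j:\|w_0^{(j)}\|\le c\eta_0\}$. This set is a union of pairs $\{j,j'\}$, where $j\le m/2$ and $j':=j+m/2$. We only consider times $t\le1/(\vartheta\eta_0)$. Since $L_0=\log2$, we may assume $\vartheta\eta_0\le1$, and so $|J|\ge m/2$.

Paired neurons are within distance $2\eta_0t$ of each other. The neurons outside $J$ therefore contribute at most $\vartheta\eta_0t\le1$ to any output. If $\phi$ is leaky, then for $A\ge0$, $y\in\{\pm1\}$ and $\|x\|\le1$,
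$$
yx^\top(w_t^{(j)}-w_t^{(j')})\ge A\ \text{ for all pairs in }J\quad\Longrightarrow\quad yf(w_t;x)\ge\frac{A}{4K}-1.\tag{5}
$$

At time $0$, every $g_i$ equals $1/2$. By (3) and (4), the anchors $\pm u$ together move neuron $j$ by exactly $a_jHu$. The other examples move it by $O(\tau H)$. Hence
$$
w_1^{(j)}=a_jHu+O(\varepsilon H),\qquad j\in J.\tag{6}
$$

### B.2 The two clusters meet below the kink

Assume $\phi$ is leaky. Write $w_t^{(j)}=(p_j,b_j,v_j)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. Let $k_-$ be the number of negative core examples, which is at least one by overlap. Define
$$
\Psi(b):=\frac b{\chi(b)},\qquad R_t:=\tau k_-\sum_{1\le r<t}h_r,\qquad R_*:=\frac{\Psi(sH)-\Psi(-sH)}2,\qquad B:=\frac{s\beta H}{2(\alpha+\beta)}.
$$
The function $\Psi$ is increasing and piecewise linear, with slopes in $[1,1/\alpha]$.

Let $t_1$ be the first $t\ge1$ with $R_t\ge R_*-\sqrt\varepsilon H$, and let $t_1=\infty$ if there is none. The increments of $R_t$ are $O(\varepsilon^3H)$, so $R_t\le R_*=O(H)$ for $t\le t_1$.

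**Lemma B.1** (Descent of the clusters). *For $1\le t<t_1$, every negative core example is misclassified. At time $t_1$,*
$$
w_{t_1}^{(j)}=a_j\bar sHe_1-Be_2+O(\sqrt\varepsilon H),\qquad j\in J.
$$

*Proof.* We show by induction that, for $1\le t\le t_1$ and $j\in J$,
$$
\max\big\{|p_j-a_j\bar sH|,\ \|v_j\|,\ |\Psi(b_j)-\Psi(a_jsH)+a_jR_t|\big\}\le\varepsilon^{2/3}H.\tag{7}
$$
This holds at $t=1$ by (6). Suppose it holds up to a time $t<t_1$.

**Step 1. The weights $g_i$.** The number $\Psi(a_jsH)-a_jR_t$ lies between $\Psi(-sH)$ and $\Psi(sH)$. So $|b_j|\le sH+\varepsilon^{2/3}H$, and
$$
a_ju^\top w_t^{(j)}\ge(1-2s^2-2\varepsilon^{2/3})H\ge H/2.
$$
By (5), all three anchors have weight $o(1)$.

For each pair in $J$, we have $\Psi(b_j)-\Psi(b_{j'})\ge2(R_*-R_t)-2\varepsilon^{2/3}H\ge\sqrt\varepsilon H$. Every core input therefore satisfies
$$
x_i^\top(w_t^{(j)}-w_t^{(j')})\ge\tau(\alpha\sqrt\varepsilon-2\varepsilon^{5/3})H\ge\tau\alpha\sqrt\varepsilon H/2.
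$$
By (5), the outputs on the core are positive, and $g_i=\mathbf 1\{y_i=-1\}+o(1)$ there.

**Step 2. The update.** Let $\Delta R:=R_{t+1}-R_t$. By (3) and Step 1, $p_j$ changes by $o(1)\Delta R$ and $v_j$ changes by $O(\varepsilon)\Delta R$. The coordinate $b_j$ changes by
$$
-a_j\big(\bar\phi'_j+o(1)\big)\Delta R,
$$
where $\bar\phi_j'\in[1/K,1]$ is the average of $\phi'(x_i^\top w_t^{(j)})$ over the negative core examples. Thus $a_jb_j$ decreases by at least $\Delta R/(2K)$ and by at most $\varepsilon H$. The same estimates hold at all earlier steps from time $1$ on.

Consider a step that starts with $|b_j|>2\varepsilon H$. All core preactivations of neuron $j$ then have the sign of $b_j$ and magnitude at least $\tau\varepsilon H$. By (4), $\bar\phi'_j=\chi(b_j)+o(1)$. The step does not change the sign of $b_j$, so $\Psi(b_j)$ changes by $-a_j(1+o(1))\Delta R$.

By monotonicity, the steps that start with $|b_j|\le2\varepsilon H$ move $b_j$ by at most $5\varepsilon H$ in total. They advance $R_t$ by at most $10K\varepsilon H$ and change $\Psi(b_j)$ by at most $5\varepsilon H/\alpha$.

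Summing over all steps and using (6), each quantity in (7) is $O(\varepsilon H)+o(H)$ at time $t+1$. This closes the induction.

Finally, $R_{t_1}=R_*+O(\sqrt\varepsilon H)$ and $\Psi(sH)-R_*=\Psi(-sH)+R_*=\Psi(-B)$. With (7), this gives the claim at $t_1$. ∎

### B.3 The neurons stay below the kink

Continue to assume that $\phi$ is leaky. For $t\ge t_1$, define
$$
\theta_t:=\frac1{|J|}\sum_{j\in J}a_jw_t^{(j)},\quad\zeta_t:=\theta_t-(e_1^\top\theta_t)e_1,\quad V_t:=\lambda\tau\sum_{t_1\le r<t}h_rg_\circ(r),\quad Q_t:=H+V_t.
$$
Here $V_t$ is the total push from the short anchor.

**Lemma B.2** (An invariant region). *For $t\ge t_1$ and $j\in J$,*

- *(a) $\|\zeta_t\|\le\varepsilon^{1/3}H$;*
- *(b) $|e_1^\top\theta_t-\bar s(H+\bar\alpha V_t)|\le\varepsilon^{1/3}Q_t$;*
- *(c) $\|w_t^{(j)}-a_j\theta_t+Be_2+\frac\beta2V_tu\|\le\varepsilon^{1/3}Q_t$.*

*Moreover, every core input satisfies*
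$$
\Big|f(w_t;x_i)-\frac{\alpha|J|}m\,x_i^\top\zeta_t\Big|\le2.\tag{8}
$$

*Proof.* Lemma B.1 gives (a)–(c) at $t_1$. Suppose they hold at time $t$, and write $Q=Q_t$ and $V=V_t$.

**Step 1. Preactivations.** Since $B\ge s\beta H/2$, statements (a) and (c) give, for every core input,
$$
x_i^\top w_t^{(j)}\le\tau\big(-s\beta Q/2+O(\varepsilon^{1/3}Q)\big)\le-\tau s\beta Q/4.\tag{9}
$$
Together with (4) and the bound on neurons outside $J$, this proves (8). Next,
$$
a_ju^\top w_t^{(j)}=\bar s^2(H+\bar\alpha V)-a_j\big(sB+\beta V/2\big)+O(\varepsilon^{1/3}Q).
$$
Using $sB\le s^2H/2$, $s^2=\alpha/16$ and $\bar\alpha-\beta/2=\alpha$, we get
$$
\alpha Q/2\le a_ju^\top w_t^{(j)}\le2Q.\tag{10}
$$

**Step 2. The short anchor dominates the small terms.** Pairing neurons and using (10) gives $|f(w_t;-\lambda\tau u)|\le1+2\lambda\tau Q$. Hence
$$
g_\circ\ge\tfrac12\exp\Big(-1-\frac{\tau s\beta Q}{8K}\Big).
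$$
On the other hand, (5) and (10), and then (4) and (9), give
$$
g_\pm\le\exp\Big(1-\frac{\alpha Q}{4K}\Big),\qquad|\phi'(x_i^\top w_t^{(j)})-\alpha|\le K\exp\Big(-\frac{\tau s\beta Q}{4K}\Big)\quad(i\le k).
$$
Since $Q\ge H$ and $\tau\le\alpha$, both quantities are $o(1)g_\circ$. By (4), (5) and (10), we also have $g_\circ=o(1)$ and $\phi'(-\lambda\tau u^\top w_t^{(j)})=\bar\alpha-a_j\beta/2+o(1)$.

Let $F:=\sum_{i\le k}g_iy_ix_i$ and $\Delta V:=V_{t+1}-V_t$. The update (3) becomes
$$
w_{t+1}^{(j)}=w_t^{(j)}+a_j\alpha h_tF+\Delta V\big((a_j\bar\alpha-\beta/2)u+o(1)\big).
$$
Because $J$ contains equally many neurons of each sign,
$$
\theta_{t+1}=\theta_t+\alpha h_tF+\Delta V\big(\bar\alpha u+o(1)\big).
$$
Since $e_1^\top F=0$, the left sides of (b) and (c) increase by at most $o(1)\Delta V$. Their right sides increase by $\varepsilon^{1/3}\Delta V$. So (b) and (c) hold at $t+1$.

**Step 3. The linear part stays small.** This step is a form of the perceptron boundedness argument (Block and Levin, 1970). We have $\|F\|=O(\tau)$ and $\Delta V=o(1)\tau h_t$. If $\|\zeta_t\|<\varepsilon H$, then $\|\zeta_{t+1}\|\le\varepsilon H+O(\tau H)$, and (a) follows.

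Suppose instead that $\|\zeta_t\|\ge\varepsilon H$. By overlap and compactness, there is $\omega>0$ such that $\min_iy_i(b+v^\top z_i)\le-\omega\|(b,v)\|$ for all $(b,v)$. Some core example therefore has $y_ix_i^\top\zeta_t\le-\tau\varepsilon\omega\|\zeta_t\|$, and its weight is at least $1/2$ by (8). Also by (8), every core example satisfies
$$
g_iy_ix_i^\top\zeta_t\le\sup_{z\ge0}ze^{2-\alpha z/2}=O(1).
$$
Hence $F^\top\zeta_t\le-\tau\varepsilon\omega\|\zeta_t\|/4$ for large $H$. Using $\|\zeta+q\|\le\|\zeta\|+(2\zeta^\top q+\|q\|^2)/(2\|\zeta\|)$, we obtain
$$
\|\zeta_{t+1}\|\le\|\zeta_t\|-\tau h_t\Big(\frac{\alpha\varepsilon\omega}4-O(\tau/\varepsilon)-o(1)\Big)\le\|\zeta_t\|,
$$
because $\tau/\varepsilon=\varepsilon^2$. So (a) holds at $t+1$. ∎

### B.4 Proof of Theorem 2.2

**Leaky activations.** For $1\le t<t_1$, Lemma B.1 gives $L_t\ge\ell(0)/n$. For $t\ge t_1$, overlap gives a core example with $y_ix_i^\top\zeta_t\le0$. Then (8) yields $L_t\ge\ell(2)/n$.

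**The case $\alpha=0$.** Here $\phi\ge-K$, and it suffices to track the neurons $j\in J$ with $a_j=-1$. Redefine
$$
Q_t:=H+\beta\sum_{1\le r<t}h_r\big(g_-(r)+\lambda\tau g_\circ(r)\big).
$$
We claim that these neurons satisfy $\|w_t^{(j)}+Q_tu\|\le\sqrt\varepsilon Q_t$ for all $t\ge1$. This holds at $t=1$ by (6).

If it holds at time $t$, then $-2Q_t\le u^\top w_t^{(j)}\le-Q_t/2$, and $x_i^\top w_t^{(j)}\le-\tau sQ_t/2$ on the core. Since $-K\le\phi(z)\le K+|z|$, we have $-f(w_t;-\lambda\tau u)\le1+K+2\lambda\tau Q_t$. Thus $g_\circ\ge\frac12e^{-1-K-2\lambda\tau Q_t}$.

By (4) and the choice of $\lambda$, the slope of neuron $j$ is $o(1)g_\circ$ at $u$ and at every core input. Its slope at the other two anchors is $\beta+o(1)$. So
$$
w_{t+1}^{(j)}=w_t^{(j)}-(Q_{t+1}-Q_t)(u+o(1)),
$$
which proves the claim.

On the core, every $j\in J$ now has $a_j\phi(x_i^\top w_t^{(j)})\ge-K$. Hence $f(w_t;x_i)\ge-K-1$, and a negative core example gives $L_t\ge\ell(K+1)/n$.

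In both cases, the theorem holds with $c:=\min\{\varepsilon\bar\alpha,\ell(K+1)\}/n$. ∎

### B.5 Proof of Theorem 2.3

We have $\mathbb E\exp(\|w_0^{(j)}\|^2/(4\sigma^2))=2^{d/2}$. By Markov's inequality, the average of these variables over $j$ is at most $2^{d/2}/\delta$ with probability at least $1-\delta$. On this event, simultaneously for all $\eta_0$,
$$
\vartheta\le\frac{2^{d/2}}\delta\exp\Big(-\frac{c^2\eta_0^2}{4\sigma^2}\Big).
$$

Suppose $\eta_0\ge\eta_*$. For $C$ large enough, we have $\eta_*\ge\sigma\ge1$, Theorem 2.2 applies, and
$$
\frac{\vartheta\eta_0}\sigma\le\frac1{2\min\{m,\sigma T\}}.
$$
If $m\le\sigma T$, then $\vartheta<1/m$, so $\vartheta=0$. Otherwise, $\vartheta\eta_0\le1/T$. In both cases, $L_t\ge c$ for all $t\le T$. This proves the first statement, and the second when $\eta_0\ge\eta_*$.

Suppose now that $\eta_0<\eta_*$. Since $\log\ell$ is $1$-Lipschitz,
$$
\frac1{L_{t+1}}\le\frac{\exp(\eta_*\min\{1,L_t\})}{L_t}.
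$$
The right side is at most $1/L_t+2\eta_*$ if $\eta_*L_t\le1$, and at most $\eta_*e^{\eta_*}$ otherwise. As $1/L_0\le\eta_*e^{\eta_*}$, it follows that $1/L_T\le\eta_*e^{\eta_*}+2\eta_*T$.

Finally, $\eta_*\le C\sigma\sqrt{\log(\sigma T/\delta)}$. So $e^{\eta_*}\le T$ for $T\ge T_0$, with $T_0$ independent of $m$. Therefore $L_T\ge1/(3\eta_*T)$. ∎

## C Warmup Analysis

We use the normalized inner product $\langle w,w'\rangle:=\frac1m\sum_jw^{(j)\top}w'^{(j)}$, its norm $|\cdot|$, and the corresponding gradient $\tilde\nabla:=m\nabla$. Then
$$
w_{t+1}=w_t-\eta_t\tilde\nabla L_t,\qquad|\tilde\nabla f|\le1,\qquad|\tilde\nabla L_t|\le G_t\le L_t.
$$
Note that $\gamma\le\|x_i\|\le1$ for all $i$. Set
$$
c_1:=\frac{\gamma^3}{4096},\qquad D:=c_1\sigma,\qquad\gamma_*:=\frac{\gamma^2c_1}{384\sqrt d},\qquad c:=\frac{\gamma_*^4}{2048K}.
$$
Throughout, $\sigma$ is sufficiently large in terms of $K,n,d,\gamma$.

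### C.1 Reaching a small risk

Write $w_0^{(j)}=\sigma\xi_j$. Call neuron $j$ *bad for $i$* if $|x_i^\top w_0^{(j)}|\le2D$. This has probability at most $2c_1/\gamma=\gamma^2/2048$. By Hoeffding's inequality and chi-square concentration, $m\ge C\log(2/\delta)$ ensures that the following hold for all $i$ with probability at least $1-\delta$:

- $\frac1m\sum_jy_i\chi(x_i^\top\xi_j)x_i^\top v(\xi_j)\ge3\gamma/4$;
- at most a fraction $\gamma^2/1024$ of the neurons are bad for $i$;
- $|w_0|\le2\sigma\sqrt d$.

We work on this event. Let $\bar v:=(a_jv(\xi_j))_j$, so that $|\bar v|\le1$.

**Lemma C.1** (Estimates near initialization). *If $\max_j\|w^{(j)}-w_0^{(j)}\|\le D$, then for every $i$,*
$$
y_i\langle\tilde\nabla f(w;x_i),\bar v\rangle\ge\frac\gamma2,\qquad\big|\langle\tilde\nabla f(w;x_i),w-w_0\rangle-f(w;x_i)\big|\le E:=2K^2+\frac{\gamma^2D}{256}.
$$

*Proof.* Let $z_j:=x_i^\top w_0^{(j)}$ and $d_j:=\phi'(x_i^\top w^{(j)})-\chi(z_j)$. We always have $|d_j|\le2$. If $j$ is not bad, then $x_i^\top w^{(j)}$ has the sign of $z_j$ and magnitude at least $|z_j|/2$. In that case, (4) gives $|d_j|\le Ke^{-|z_j|/(2K)}$. The first inner product is therefore at least
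$$
3\gamma/4-\gamma^2/512-Ke^{-D/K}\ge\gamma/2.
$$

Near-homogeneity gives $|\langle\tilde\nabla f,w\rangle-f|\le K^2$. Symmetry gives $\sum_ja_j\chi(z_j)z_j=0$, so $\langle\tilde\nabla f,w_0\rangle=\frac1m\sum_ja_jd_jz_j$. Each bad neuron has $|d_jz_j|\le4D$, and each other neuron has $|d_jz_j|\le K^2$. Adding these bounds proves the second claim. ∎

Let $S_t:=\sum_{r<t}\eta_rG_r$, which bounds the distance traveled by every neuron. Let $t_1$ be the first time with $\Lambda_t\ge4\sigma^2$. If there is no such time, Theorem 3.2 is vacuous.

**Lemma C.2** (The early phase). *We have $S_{t_1}\le D/4$. There is $t_0<t_1$ with $\Lambda_{t_0}<\sigma^2$ and $L_{t_0}\le1/(2\sigma)$.*

*Proof.* Suppose $t\le t_1$ is the first time with $S_t>D/4$. Lemma C.1 applies at all earlier times, so
$$
|w_t-w_0|\ge\langle w_t-w_0,\bar v\rangle\ge\gamma S_t/2.
$$
Let $M:=\log(5\sigma^2)$. For every $z$, we have $g(z)z\le g(z)M+e^{-M}$. Lemma C.1 then gives, for $r<t$,
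$$
|w_{r+1}-w_0|^2\le|w_r-w_0|^2+2\eta_r\big((M+E)G_r+e^{-M}\big)+\eta_r^2G_r^2.
$$
Summing, and using $\eta_r\le c\sigma$ and $\Lambda_t\le5\sigma^2$, we get $\gamma^2S_t^2/4\le S_t(2M+2E+c\sigma)+2$. Since $S_t>D/4\ge1$ and $c\sigma\le\gamma^2D/32$,
$$
\frac{\gamma^2D}{16}\le2\log(5\sigma^2)+4K^2+2+\frac{5\gamma^2D}{128}.
$$
This is false for large $\sigma$, so $S_{t_1}\le D/4$.

The stepsizes at the times $r$ with $\Lambda_r<\sigma^2$ sum to at least $\sigma^2$. One of these times, $t_0$, therefore has $G_{t_0}\le D/(4\sigma^2)\le1/(4\sigma)$. For $\sigma\ge n$, all margins at $t_0$ are nonnegative. Hence $L_{t_0}\le2G_{t_0}$. ∎

### C.2 Two estimates at small risk

The next lemma is a version of two stable phase estimates of Cai et al. (2024). Define the smoothed margin
$$
\mu_t:=\log\frac1{2nL_t}-K^2-1.
$$

**Lemma C.3** (Descent and gradient bounds). *If $\eta_tL_t\le1$, then*
$$
L_{t+1}\le L_t-\eta_t(1-2K\eta_tL_t)|\tilde\nabla L_t|^2.
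$$
*If $\mu_t\ge0$, then $|\tilde\nabla L_t|\,|w_t|\ge L_t\mu_t$.*

*Proof.* Let $z,z'$ be the margins of one example at times $t$ and $t+1$. Then $|z'-z|\le\eta_t|\tilde\nabla L_t|\le1$, and $\ell''\le e\,\ell(z)$ between $z$ and $z'$. So
$$
\ell(z')\le\ell(z)-g(z)(z'-z)+\tfrac e2\,\ell(z)(z'-z)^2.
$$
The difference $z'-z$ is within $\frac K2\eta_t^2|\tilde\nabla L_t|^2$ of its linearization. Averaging over the examples, and using $g\le\ell$ and $(e+K)/2\le2K$, proves the first claim.

If $\mu_t\ge0$, each margin $z$ has $\ell(z)\le nL_t\le1/2$. So $z\ge0$ and $e^{-z}/2\le nL_t$, that is, $z-K^2\ge\mu_t+1$. Also $g(z)=1-e^{-\ell(z)}\ge(1-nL_t)\ell(z)$. By near-homogeneity,
$$
\langle-\tilde\nabla L_t,w_t\rangle\ge\frac1n\sum_ig_i\big(y_if(w_t;x_i)-K^2\big)\ge L_t(1-nL_t)(\mu_t+1)\ge L_t\mu_t.
$$
The last step uses $nL_t(\mu_t+1)\le nL_t\log\frac1{2nL_t}\le1$. ∎

### C.3 Proof of Theorem 3.2

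We prove by induction on $t\ge t_0$ that
$$
|\tilde\nabla L_t|\ge\gamma_*L_t.\tag{11}
$$
Assume that (11) holds at all times in $[t_0,t)$. Write $\epsilon_r:=\eta_rL_r$.

**Step 1. Consequences of the hypothesis.** We claim that, for $t_0\le r\le t$,
$$
\frac1{L_r}\ge\frac1{L_{t_0}}+\frac{\gamma_*^2}2(\Lambda_r-\Lambda_{t_0})\qquad\text{and}\qquad\epsilon_r\le\frac1{4K}.\tag{12}
$$
The first inequality implies the second. Indeed, if $r<t_1$, then $\epsilon_r\le c\sigma L_{t_0}\le c/2$. If $r\ge t_1$, then $\Lambda_r-\Lambda_{t_0}\ge\Lambda_r/2$, and so
$$
L_r\le\frac4{\gamma_*^2\Lambda_r},\qquad\epsilon_r\le\frac{4\eta_r}{\gamma_*^2\Lambda_r}\le\frac{4c}{\gamma_*^2(\log\log\Lambda_r)^2}\le\frac1{4K}.\tag{13}
$$
If (12) holds at some $r<t$, then Lemma C.3 and (11) give $L_{r+1}\le L_r-\gamma_*^2\eta_rL_r^2/2$. This implies $1/L_{r+1}\ge1/L_r+\gamma_*^2\eta_r/2$, so (12) follows by induction on $r$.

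For large $\sigma$, (12) gives $\mu_r\ge0$ and hence $L_r\le2G_r$. For $r\ge t_1$, (13) gives $\mu_r\ge\frac12\log\Lambda_r$. Lemma C.3 also gives
$$
\mu_{r+1}-\mu_r\ge\frac{L_r-L_{r+1}}{L_r}\ge(1-2K\epsilon_r)\frac{\eta_r|\tilde\nabla L_r|^2}{L_r}.\tag{14}
$$

**Step 2. Near the initialization.** Let $t_2$ be the first time with $S_{t_2}>D/2$, possibly infinite. Lemma C.2 gives $t_2>t_1$. If $t<t_2$, Lemma C.1 gives $|\tilde\nabla L_t|\ge\gamma G_t/2\ge\gamma L_t/4$, and (11) holds.

Suppose now that $t\ge t_2$. For $t_0\le r<t_2$, the same gradient bound and (14) give $\mu_{r+1}-\mu_r\ge\gamma^2\eta_rG_r/16$. Since $S_{t_2}-S_{t_0}\ge D/4$, we get $\mu_{t_2}\ge\gamma^2D/64$. Moreover, $S_{t_2}\le D/2+\epsilon_{t_2-1}\le D$, so $|w_{t_2}|\le3\sigma\sqrt d$.

**Step 3. Far from the initialization.** Define $N_{t_2}:=3\sigma\sqrt d$ and $N_{r+1}:=N_r+\eta_r|\tilde\nabla L_r|$. Then $N_r\ge|w_r|$ and $\mu_{t_2}/N_{t_2}\ge2\gamma_*$. By Lemma C.3, for $t_2\le r\le t$,
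$$
1\ge\frac{|\tilde\nabla L_r|}{L_r}\ge\frac{\mu_r}{N_r}.\tag{15}
$$
It remains to show that the ratio $\mu_r/N_r$ loses at most a factor of two.

Let $q_r:=\eta_r|\tilde\nabla L_r|/N_r$, which is at most $\epsilon_r/\mu_r$ by (15). By (14), (15) and Bernoulli's inequality,
$$
\frac{\mu_{r+1}}{\mu_r}\ge1+(1-2K\epsilon_r)q_r\ge(1+q_r)^{1-2K\epsilon_r},\qquad\frac{N_{r+1}}{N_r}=1+q_r.
$$
In step $r$, the quantity $\log(\mu_r/N_r)$ therefore decreases by at most
$$
2K\epsilon_rq_r\le\frac{2K\epsilon_r^2}{\mu_r}\le\frac{64Kc}{\gamma_*^4}\cdot\frac{\eta_r}{U(\Lambda_r)},\qquad U(\Lambda):=\Lambda\log\Lambda\,(\log\log\Lambda)^2,
$$
where we used (13). We have $\Lambda_{r+1}\le2\Lambda_r$ and $U(2\Lambda_r)\le16U(\Lambda_r)$. Hence
$$
\sum_{r\ge t_2}\frac{\eta_r}{U(\Lambda_r)}\le16\int_{4\sigma^2}^\infty\frac{d\Lambda}{U(\Lambda)}=\frac{16}{\log\log(4\sigma^2)}\le16.
$$
The total decrease is at most $1024Kc/\gamma_*^4=1/2<\log2$. So $\mu_t/N_t\ge\gamma_*$, and (15) gives (11).

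This completes the induction. The theorem is the first inequality in (13). ∎

### C.4 The three schedules

For large $\sigma$ and $\Lambda\ge4\sigma^2$, we have $\Lambda/(\log\log\Lambda)^2\ge\sqrt\Lambda\ge\sigma$. So the constant schedule satisfies (2).

For linear warmup, let $c':=c^2/16$, so that $\Lambda_t=c't(t+1)/2$. While $\Lambda_t<4\sigma^2$, we have $\eta_t\le c'+\sqrt{8c'}\,\sigma\le c\sigma$. Afterwards, $\eta_t\le2\sqrt{c'\Lambda_t}\le c\sqrt{\Lambda_t}$. So (2) holds.

With equality in (2), we have $t_1=\lceil4\sigma/c\rceil$. Let $T\ge2t_1$. For $t_1\le t\le T$, we have $\log\Lambda_t\le\log(5\sigma^2)+T\le2T$. Each of these steps therefore increases $\log\Lambda_t$ by at least $c/(8\log^2T)$. Hence $\log\Lambda_T\ge cT/(16\log^2T)$. ∎

### C.5 Proof of Example 3.1

Consider the functions $\Phi_i(\xi):=y_i\chi(x_i^\top\xi)x_i$ in Gaussian $L^2$. Let $v$ be the element of least norm in their convex hull. Then $\|v(\xi)\|\le1$, and $\mathbb E[\Phi_i^\top v]\ge\mathbb E\|v\|^2$ for every $i$. It suffices to show that $v\neq0$.

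Suppose a convex combination $\sum_i\lambda_i\Phi_i$ vanishes almost everywhere. Let $e$ be a unit vector parallel to some input. Across a generic point of the hyperplane $e^\perp$, this piecewise constant function jumps by $\beta\sum_{i:x_i\parallel e}\lambda_iy_i\|x_i\|\,e$. So $\lambda_i=0$ for every example on a line that is not mixed.

Let $w_*$ separate the remaining examples. Then
$$
0=\mathbb E\sum_i\lambda_i\Phi_i^\top w_*=\bar\alpha\sum_i\lambda_iy_ix_i^\top w_*.
$$
This forces $\lambda_i=0$ for all $i$, a contradiction. ∎

## D EoS Phase Analysis

Here $\phi$ is convex and leaky. So $\psi\ge0$, the derivative $\psi'$ is nondecreasing with values in $[0,1]$, and $\alpha\ge1/K$. We use $\theta_t$ as defined in Section 4, and we write $\bar w_t:=\frac1m\sum_jw_t^{(j)}$.

For $D>0$, call $w_t$ *$D$-deep* if $x^\top(w_t^{(j)}-a_j\theta_t)\le-D$ for all $j$ and all $x\in\mathcal X$.

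**Lemma D.1** (Deep iterates classify linearly). *Suppose $w_t$ is $D$-deep. If $x\in\mathcal X$ and $a\in\{\pm1\}$ satisfy $ax^\top\theta_t\ge0$, then*
$$
af(w_t;x)\ge\alpha|x^\top\theta_t|-Ke^{-D/K}.
$$

*Proof.* We have $af(w_t;x)=\alpha|x^\top\theta_t|+\frac\beta m\sum_jaa_j\psi(x^\top w_t^{(j)})$. The terms with $a_j=a$ are nonnegative. The others have $x^\top w_t^{(j)}\le-D$, so Assumption 1B bounds them. ∎

### D.1 Depth persists

**Lemma D.2** (Persistence of depth). *Let $\Gamma:=3\pi\beta\eta/(2\rho^2)$. Suppose that at time $t_0$, neurons with the same sign are within distance $\Delta$ of each other, and*
$$
x^\top\bar w_{t_0}\le-D_0\quad\text{for all }x\in\mathcal X,\qquad\text{where }D_0\ge\frac\Gamma2+\frac{\Delta^2}{2\Gamma}+2D.
$$
*Let $\nu:=\eta e^{K-D/(2K)}$. Then $w_t$ is $D$-deep for $t_0\le t\le t_0+D/(3\nu)$.*

*Proof.* Fix $t$ in this range, and suppose the iterates at all times in $[t_0,t)$ are $D$-deep.

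**Step 1. Splitting the update.** At each such time $r$, the update of neuron $j$ is $a_j\frac{\alpha\eta}n\sum_ig_iy_ix_i-k_j+e_j$, where
$$
k_j:=\frac{\beta\eta}n\sum_{i:y_i=-a_j}g_i\psi'(x_i^\top w_r^{(j)})x_i,\qquad e_j:=\frac{\beta\eta}n\sum_{i:y_i=a_j}g_i\psi'(x_i^\top w_r^{(j)})x_i.
$$
The first term does not affect $\bar w_r$, the vectors $w_r^{(j)}-a_j\theta_r$, or differences between neurons with the same sign.

Consider a term of $e_j$. If $a_jx_i^\top\theta_r\le D/2$, then $x_i^\top w_r^{(j)}\le-D/2$, and so $\psi'\le Ke^{-D/(2K)}$. Otherwise, Lemma D.1 gives $g_i\le e^{K-\alpha D/2}$. Hence $\|e_j\|\le\nu$.

Let $\kappa_j\in[0,\pi\beta\eta]$ be the sum of the coefficients of the $x_i$ in $k_j$. Then
$$
\rho\kappa_j\le x^\top k_j\le\kappa_j\quad(x\in\mathcal X),\qquad\|k_j\|^2\le\pi\beta\eta\,\kappa_j.
$$
Let $M_j$ be the sum of $\kappa_j$ over the times in $[t_0,t)$, and let $E:=\nu(t-t_0)\le D/3$.

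**Step 2. Neurons with the same sign stay close.** Let $a_j=a_l$. Monotonicity of $\psi'$ gives $(w_r^{(j)}-w_r^{(l)})^\top(k_j-k_l)\ge0$, and positive correlation gives $k_j^\top k_l\ge0$. Subtracting $k_j-k_l$ therefore increases the squared distance between the two neurons by at most $\pi\beta\eta(\kappa_j+\kappa_l)$. By induction over the steps, using $\sqrt{(A+e)^2+b}\le\sqrt{A^2+b}+e$ for $A,b,e\ge0$,
$$
\|w_t^{(j)}-w_t^{(l)}\|\le\sqrt{\Delta^2+\pi\beta\eta(M_j+M_l)}+2E.\tag{16}
$$

**Step 3. Every neuron is deep.** Fix $j$ and $x\in\mathcal X$. Let $\hat w_t$ and $\bar M$ be the averages of $w_t^{(l)}$ and $M_l$ over the neurons with $a_l=a_j$. Then
$$
w_t^{(j)}-a_j\theta_t=\bar w_t+(w_t^{(j)}-\hat w_t).
$$

If $M_j\ge\bar M/(2\rho)$, we sum the updates directly. Since $D_0\ge\Delta+2D$,
$$
x^\top(w_t^{(j)}-a_j\theta_t)\le-D_0+\Delta-\rho M_j+\bar M/2+2E\le-2D+2E\le-D.
$$

Otherwise, $\pi\beta\eta(M_j+\bar M)\le\rho\Gamma\bar M$. Averaging (16) over $l$, with Jensen's inequality and $\sqrt z\le\Gamma/2+z/(2\Gamma)$, gives
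$$
\|w_t^{(j)}-\hat w_t\|\le\frac\Gamma2+\frac{\Delta^2}{2\Gamma}+\frac{\rho\bar M}2+2E.
$$
We also have $x^\top\bar w_t\le-D_0-\rho\bar M/2+E$. Adding the two bounds gives $x^\top(w_t^{(j)}-a_j\theta_t)\le-2D+3E\le-D$. ∎

### D.2 Proof of Theorem 4.1

We first take $c$ small and then $\eta$ large. Terms $o(\cdot)$ refer to $\eta\to\infty$ and are uniform over the width and the initialization.

**Step 1. Oscillations create depth.** Call a time $t$ *coherent* if, for each $i$, the numbers $a_jx_i^\top w_t^{(j)}$ for $j=1,\dots,m$ have a common sign and magnitude at least $c_0\eta$. Here $c_0>0$ will depend only on $\phi$ and the data.

At a coherent time, $f(w_t;x_i)$ has that common sign and magnitude at least $\alpha c_0\eta$. Let $I_t$ be the set of misclassified examples. Then $g_i=\mathbf 1\{i\in I_t\}+o(1)$. For $i\in I_t$, the slope of neuron $j$ is $\bar\alpha-a_jy_i\beta/2+o(1)$. So
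$$
w_{t+1}^{(j)}=w_t^{(j)}+a_j\frac{\bar\alpha\eta}n\sum_{i\in I_t}y_ix_i-\frac{\beta\eta}{2n}\sum_{i\in I_t}x_i+o(\eta).\tag{17}
$$

In the first step, paired neurons receive opposite updates, so $\bar w_1=\bar w_0$. Neurons with the same sign are then within distance $2c\eta+\beta\eta/2$.

Suppose the times $1,\dots,N$ are coherent for a fixed $N$, and let $P:=\sum_{t=1}^N|I_t|/n$. By (17), at time $N+1$ we may take
$$
\Delta=(\beta/2+2c+o(1))\eta,\qquad D_0=(\beta\rho P/2-c-o(1))\eta.
$$
For small $c$, the hypothesis of Lemma D.2 therefore holds with $D=\Omega(\eta)$, provided that
$$
\frac{\rho P}2>\frac{3\pi}{4\rho^2}+\frac{\rho^2}{12\pi}.\tag{18}
$$
The iterates are then $D$-deep for $e^{\Omega(\eta)}$ steps. After decreasing $c$, Lemma D.1 gives the sign identity.

If the data are not linearly separable, some example has $y_ix_i^\top\theta_t\le0$. Lemma D.1 with $a=-y_i$ bounds its margin by $Ke^{-D/K}\le1$. In both cases below, $I_t\neq\emptyset$ for $1\le t\le N$, so the risk bound also holds at the earlier times. It remains to verify coherence and (18).

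**Step 2. Case (i).** Flipping all labels and all $a_j$ leaves the dynamics unchanged, so we may assume that the larger class is positive. Define
$$
A_t:=\frac{a_jx_i^\top(w_t^{(j)}-w_0^{(j)})}{(\alpha+\beta)\eta}.
$$
In each step, example $l$ adds $g_ly_l/n$ to $A_t$, multiplied by a factor in $[0.76,1]$. This is because $\phi'/(\alpha+\beta)\in[0.8,1]$ and $x_i^\top x_l\in[0.95,1]$. For all $i$ and $j$, we obtain in turn
$$
A_1\ge\tfrac12\big(0.76\pi-(1-\pi)\big)\ge0.0016,
$$
$$
A_2\le\tfrac12\big(\pi-0.76(1-\pi)\big)-0.76(1-\pi)+o(1)\le-0.1,
$$
$$
A_3\ge\tfrac32\big(0.76\pi-(1-\pi)\big)-o(1)\ge0.004.
$$
For small $c$, the times $1,2,3$ are thus coherent. The predictions are all positive, then all negative, then all positive. Hence $P=2-\pi$, and (18) follows from
$$
0.475(2-\pi)>0.8311\pi+0.0753/\pi.
$$
This holds at $\pi=0.57$ and at $\pi=0.63$, and between them by convexity of the right side.

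**Step 3. Case (ii).** Consider the batch perceptron iterates
$$
q_1:=\frac1{2n}\sum_iy_ix_i,\qquad q_{t+1}:=q_t+\frac1n\sum_{i:\,y_ix_i^\top q_t<0}y_ix_i.
$$
Each $x_i^\top q_t$ has the form $\frac1n\sum_l(n_l+\frac12)y_lx_i^\top x_l$ with integers $n_l\ge0$. These are countably many nonzero polynomials in the inputs. Outside a null set, none of them vanishes.

Since the data are not linearly separable, every $q_t$ misclassifies an example. Choose $N$ so that $P\ge N/n$ implies (18). Let $\omega:=\min_{t\le N,\,i}|x_i^\top q_t|>0$, and assume $\beta/\alpha\le\omega/(2N)$ and $c\le\alpha\omega/4$.

We claim that, for $1\le t\le N$,
$$
\|a_jw_t^{(j)}-\alpha\eta q_t\|\le(c+\beta t+o(1))\eta.
$$
This holds at $t=1$ by (3). If it holds at time $t$, then that time is coherent, and $I_t$ is the set misclassified by $q_t$. The update (3) then increases the left side by at most $(\beta+o(1))\eta$, which proves the claim.

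So the times $1,\dots,N$ are coherent and $P\ge N/n$. ∎
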